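# The Power of Timing over Popularity-Based Recommendations, and the Role of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far a market with a popularity-based recommender can be moved by a platform that decides only who buys next. We use the model of Bressan, Leucci, Panconesi, Raghavan and Terolli, with preferences strictly between 0 and 1 and with recent purchases weighing at least as much as older ones. For graphs without self-loops, and under a regularity condition on the weights, we determine exactly the largest market share reachable without changing anybody's purchasing rate. It solves a nonlinear form of the steady-state equation, and one schedule, which ignores the graph and the preferences, attains it for all users at once. The critical length of memory is logarithmic in the number of purchases. For users with a common rate, level of trust and window length, we also find, up to constant factors, the gain allowed by any sufficiently large bounded delay.

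## 1. Introduction

A platform that hosts a recommender system (RS) has some control over when its users show up. It sends reminders, prolongs some sessions and lets others end. Such choices look harmless, as long as every recommendation is computed honestly and everybody buys as much as they would have anyway. The question we study is the following: how much of a market can be won by timing alone?

The model of Bressan et al. [2] is a natural place to ask it. A buyer either follows personal taste or copies a random item from the history of a neighbour in a network. The main theorem of [2] gives an explicit steady state, which depends neither on how fast the users buy nor on how their histories are weighted, provided that the past fades away. A recommender that looks at the last hundred purchases thus yields the same market as one that looks at them all. On six real social networks, the resulting distortion was found to be at most 0.2%.

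In [2] the buyers arrive in random order. We let the platform choose the order, after seeing what has been bought so far. Its opportunity is easy to describe. A user's recent purchases fluctuate, and the platform can end a session when they happen to favour a given product. The user's followers then buy more of that product, which makes a still more favourable fluctuation affordable in their own sessions, and so on around the network.

Our main result says exactly where this ends, for loopless graphs and for regular memories that favour recent purchases. The freedom to keep users about $D$ purchases off schedule, with $D\to\infty$, is worth a budget of $\log D$ in relative entropy, to be spent on each user's history. Inserting this budget into the steady-state equation gives the best achievable market shares. The optimal schedule is a descending auction that decides when each session ends.

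The formula separates recommenders that are equivalent under random arrivals. If a user with $j$ purchases is represented by a window of $\omega(\log j)$ of them, timing has no effect. If the window has fixed length, timing achieves in the limit as much as forging every recommendation. With windows of length $c\log j$ and a common positive level of trust, a product can be given a share bounded away from zero, however small the positive preference for it.

Section 2 reviews earlier work. Section 3 defines the model and states the theorems, and Section 4 draws their consequences for market distortion. The theorems are proved in the appendix.

## 2. Related Work

The order of decisions is known to matter in threshold models. Chierichetti, Kleinberg and Panconesi [3] schedule a cascade so as to maximize adoption, Hajiaghayi et al. [8] extend the problem to heterogeneous users, and Bredereck and Elkind [1] manipulate the order of majority updates. In those models even an order fixed in advance affects the outcome. The model of [2] is linear, with the equilibrium of Friedkin and Johnsen [7] as its steady state, and the effect we study comes from reacting to noise.

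When recommendations are uniform over the whole history, the process is an asynchronous stochastic approximation of a contraction. Its convergence under adaptive orders then follows from Tsitsiklis [13]. Corollary 1 extends this immunity down to memories just above logarithmic length, and shows that it ends there. Opinion dynamics with windows and delays have recently been studied in [12].

Adaptive sampling is a well-known source of bias. Denrell and March [5] describe it for a single learner, and Russo and Zou [11] bound it by the information used in a selection. The logarithmic scale comes from the Erdős–Rényi law for maxima of moving averages [6], of which weighted versions appear in [9]. Our Lemmas 2 and 3 are variants of that law. We also borrow a conditioning argument of Csiszár [4], the uniqueness argument for concave maps [10], and the covering proof of the Hardy–Littlewood maximal inequality. To our knowledge the scheduling problem studied here, its exact solution and the bounds for bounded delays are new.

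## 3. A Model for Scheduled Markets

**Users and the graph.** We follow [2] and focus on one product $p^*$. Each of $n$ users has a purchasing rate $f_u\in(0,1)$, with $\sum_u f_u=1$, a probability $\alpha_u\in[0,1)$ of following a recommendation, and a preference $b_u$ for $p^*$. We assume throughout that $0<b_u<1$. The weights $w_{vu}$ of the arcs entering $u$ sum to one, and $\alpha_u=0$ if there are no such arcs. Let $A=\operatorname{diag}(\alpha_u)$ and $M_{uv}=w_{vu}$. The steady state found in [2] is
$$x^\infty=(I-AM)^{-1}(I-A)b.$$

**The weight of history.** Let $\xi_u^j$ indicate that the $j$-th purchase of $u$ is $p^*$. Indices $j\le0$ refer to an arbitrary finite, nonempty initial history. The *memory* of $u$ after $j$ purchases is a deterministic probability vector
$$h_u^j(0)\ge h_u^j(1)\ge\cdots$$
on the ages of the items that $u$ owns. The *score*
$$s_u^j=\sum_a h_u^j(a)\,\xi_u^{j-a}$$
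is the probability that $u$ recommends $p^*$. A *window* of length $k$ is the uniform memory on the last $k$ items, or on all items if there are fewer.

**The purchasing process.** Suppose that $u$ is about to make its $j$-th purchase, and that each $v$ has made $\nu_v$ purchases so far. Then $u$ buys $p^*$ with probability
$$\pi_u^j=(1-\alpha_u)b_u+\alpha_u\sum_v w_{vu}\,s_v^{\nu_v}.\tag{1}$$
The *local market share* of $p^*$ at $u$ is $z_u^j=\frac1j\sum_{i=1}^j\xi_u^i$.

**The schedule.** A *schedule* chooses each buyer as a possibly randomized function of the past, so that everybody buys infinitely often. Let $N_u(t)$ count the purchases of $u$ among the first $t$. The schedule is *fair* if $N_u(t)/t\to f_u$ almost surely for all $u$.

**Definition 1.** A *lag function* is an unbounded non-decreasing function $D:[1,\infty)\to[1,\infty)$ such that $D(t)/t$ decreases to $0$. A schedule has *lag $O(D)$* if, almost surely, $N_u(t)=f_ut+O(D(t))$ for all $u$.

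Such schedules are fair. The random order of [2] has deviations of order $\sqrt{t\log\log t}$, so a schedule of lag $O(\sqrt t)$ keeps to the nominal rates at least as well as chance does.

### 3.1 Analysis of the model

Write $\mathrm{KL}(q\|x)=q\log\frac qx+(1-q)\log\frac{1-q}{1-x}$, with natural logarithms. For a memory $h$, a budget $\ell\ge0$ and $x\in(0,1)$, let
$$\Psi_{h,\ell}(x)=\max\Big\{\sum_a h(a)q_a:\ q_a\in[0,1],\ \sum_a \mathrm{KL}(q_a\|x)\le\ell\Big\}.$$
This is roughly the best score seen in $e^\ell$ attempts by a user who buys $p^*$ with probability $x$.

**Definition 2.** The memories are *regular* for $D$ if the limit
$$\Psi_u(x)=\lim_{j\to\infty}\Psi_{h_u^j,\,\log D(j)}(x)$$
exists for every $u$ and every $x\in(0,1)$.

For example, windows of length $k(j)$ are regular whenever $\log D(j)/k(j)$ tends to some $\kappa\in[0,\infty]$. By convexity it is optimal to take all $q_a$ equal, so that
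$$\Psi_u(x)=\max\{q\in[0,1]:\ \mathrm{KL}(q\|x)\le\kappa\}.\tag{2}$$
The long and short memories simulated in [2] are the cases $\kappa=0$ and $\kappa=\infty$.

**The auction schedule.** Set $t_1=1$, $D_r=D(t_r)$ and $t_{r+1}=t_r+D_r$. The $r$-th *block* of $u$ is the set of indices $I_{u,r}=\{j: f_ut_r<j\le f_ut_{r+1}\}$. Let
$$\ell_r=\log D_r,\qquad L_r=\lceil\ell_r\rceil,\qquad g_r=\lfloor D_r/\ell_r^3\rfloor.$$
An *auction* consists of up to $L_r$ stages of $g_r$ purchases by one user. It ends as soon as a purchase in some stage $i$ leaves the score at $1-i/L_r$ or above.

In round $r$ the users take turns in a fixed order. On its turn, $u$ buys until only $L_rg_r$ indices of $I_{u,r}$ remain, and then holds an auction. In the finitely many rounds where an auction is undefined or does not fit, $u$ just completes its block. This schedule uses only the rates, the lag function and the score of the current buyer.

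We can now state our main result. Let $\Psi(x)=(\Psi_u(x_u))_u$ and
$$F(x)=(I-A)b+AM\,\Psi(x).$$

**Theorem 1.** *Let the memories be regular for a lag function $D$. Then $F$ has a unique fixed point $\overline x$ in $(0,1)^n$. Let $\mathbf 1-\underline x$ be the fixed point for the preferences $\mathbf 1-b$.*

*(i) Under every schedule of lag $O(D)$, almost surely, for all $u$,*
$$\underline x_u\le\liminf_j z_u^j\le\limsup_j z_u^j\le\overline x_u.$$
*If $\log D(t)\sim\log t$, this holds under every schedule, fair or not.*

*(ii) The auction schedule has lag $O(D)$. If the graph has no self-loops, it gives $z_u^j\to\overline x_u$ almost surely for all $u$.*

*(iii) Suppose that there are no self-loops and that each $h_u^j$ is supported on the last $O(\sqrt{D(j)})$ purchases. Then every vector between $\underline x$ and $\overline x$ is the almost sure limit of the local market shares under some schedule of lag $O(D)$.*

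The choice $D(t)=t/(1+\log t)$ solves the problem over all fair schedules. It also shows that, in the setting of (ii), giving up fairness would raise no local market share further. Part (iii) says that with short memories the users can be steered independently of each other.

**Timing and influence.** Subtracting the equations for $\overline x$ and $x^\infty$ gives
$$\overline x-x^\infty=(I-AM)^{-1}AM\,\big(\Psi(\overline x)-\overline x\big).\tag{3}$$
In terms of the influence vector $\gamma^T=f^T(I-AM)^{-1}(I-A)$ of [2], the gain in overall market share is
$$\sum_v\Big(\frac{\gamma_v}{1-\alpha_v}-f_v\Big)\big(\Psi_v(\overline x_v)-\overline x_v\big).$$

**The critical memory.** Let $H_u^j$ be the weight that $h_u^j$ gives to the last $\lceil\log j\rceil$ purchases.

**Corollary 1.** *If $H_v^j\to0$ for all $v$, then $z_u^j\to x_u^\infty$ almost surely for all $u$, under every schedule. Conversely, let the graph be loopless and the memories regular for $D(t)=t/(1+\log t)$. If $H_v^j\not\to0$, then a fair schedule gives $\lim_j z_u^j>x_u^\infty$ for every $u$ with $\alpha_uw_{vu}>0$.*

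*Proof.* Let $\ell=\lceil\log j\rceil$, $h=h_v^j$ and $H=H_v^j$. Fix $q>x$ with $\mathrm{KL}(q\|x)\le1$. Then
$$(q-x)H\le\Psi_{h,\ell}(x)-x\le H+\sqrt{H/2}.$$
For the left inequality take $q_a=q$ for $a<\ell$ and $q_a=x$ otherwise. For the right one, apply Cauchy–Schwarz to the ages $a\ge\ell$, using $\sum_{a\ge\ell}h(a)^2\le H/\ell$ and Pinsker's inequality $\sum_a(q_a-x)^2\le\ell/2$.

By Lemma 1(a) in the appendix, the budgets $\ell$ and $\log D(j)$ give the same limits. So $H_v^j\to0$ makes $\Psi_v$ the identity, and otherwise regularity gives $\Psi_v(x)>x$ on $(0,1)$. Theorem 1 and (3) give both claims. ∎

**Bounded lag.** Theorem 1 lets the lag grow, and waiting for a large fluctuation of a window takes time exponential in its length. The next result measures what a fixed lag can do.

**Theorem 2.** *Let $f_u=1/n$, $\alpha_u=\alpha>0$ and $b_u\in[\beta,1-\beta]$ for all $u$, where $\beta>0$. Let all memories be windows of length $k$. For an integer $D\ge1$, consider the schedules with $|N_u(t)-t/n|\le D$ for all $u,t$, and put*
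$$\Gamma=\min\Big\{1,\sqrt{\tfrac1k\log\big(1+\tfrac Dk\big)}\Big\}.$$
*There are $c,C,D_0>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

*(i) Every such schedule has $\limsup_j|\mathbf E z_u^j-x_u^\infty|\le C\Gamma$ for all $u$.*

*(ii) If there are no self-loops and $D\ge D_0$, some such schedule has $\liminf_j\mathbf E z_u^j\ge x_u^\infty+c\Gamma$ for all $u$.*

The gain thus grows like $\sqrt D/k$ while $D\le k$, and like $\sqrt{\log(1+D/k)/k}$ from there until it saturates. Neither the size nor the shape of the graph affects its order.

**Computing $\overline x$.** Let $\delta=\min_u(1-\alpha_u)b_u$. By Lemma 1(b), $O(\delta^{-1}\log(1/\epsilon))$ iterations of $F$ give $\overline x$ within $\epsilon$. Each takes one pass over the arcs and one evaluation of each $\Psi_u$.

## 4. Market Distortion

In this section the graph has no self-loops and all memories are windows. As in [2], the distortion is the ratio of the overall market share to $f\cdot b$.

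**Windows of fixed length.** Here $\Psi_u\equiv1$ for every lag function, however slowly it grows. By Theorem 1, each local market share can be placed anywhere in
$$\big[(1-\alpha_u)b_u,\ (1-\alpha_u)b_u+\alpha_u\big].$$
This is exactly the range available to a platform that writes all recommendations itself.

**Products that almost nobody wants.** For $\kappa>0$, the ratio $\Psi_u(x)/x$ in (2) is unbounded as $x\to0$. The cycles of the graph turn this into a share that sustains itself.

**Corollary 2.** *Let $\alpha_u=\alpha>0$ for all $u$, and let (2) hold for all $u$ with $\kappa>0$. Then, for all preferences in $(0,1)$ and all $u$,*
$$\overline x_u>\alpha\min\Big\{1,\frac{\kappa}{\log(1/\alpha)}\Big\}.$$

*Proof.* Let $x=\overline x_u$ be the smallest coordinate, and suppose that it violates the bound. Then $q=x/\alpha\le1$ and $\mathrm{KL}(q\|x)\le q\log(q/x)\le\kappa$. Hence $\Psi_v(\overline x_v)\ge x/\alpha$ for all $v$. The fixed-point equation gives $x\ge(1-\alpha)b_u+x$, a contradiction. ∎

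The distortion is therefore unbounded as the preferences tend to zero. With $\alpha=0.2$, the value used in [2], and windows of length $\lceil\log j\rceil$, a fair schedule gives $p^*$ more than 12% of the market.

**The role of social ties.** If all users have the same $b$, $\alpha>0$ and $\kappa$, then $\overline x$ is a constant vector and the graph drops out. A share of at least $x=(1-\alpha)b+\alpha q$ is reachable as soon as $\kappa\ge\mathrm{KL}(q\|x)$, because then $F(x\mathbf 1)\ge x\mathbf 1$. For $\alpha=0.2$, $b=0.01$, fair schedules and windows of length $\lceil c\log j\rceil$, this gives:

| Limit share at least | 2% | 5% | 10% | 20.8% |
|---|---|---|---|---|
| Reachable for $c$ up to | 37 | 6.4 | 2.3 | 0.63 |

These are limit values, and we claim no rate of convergence. We leave open the exact optimum with self-loops, where Theorem 1 gives only the bounds (i), and the joint steering of several products.

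## Appendix

Let $U_u^j$, $j\in\mathbb Z$, be independent and uniform on $[0,1]$. We realize the process by setting $\xi_u^j=\mathbf 1\{U_u^j\le\pi_u^j\}$ for $j\ge1$. For each $u$, the variables $e_u^j=\xi_u^j-\pi_u^j$ are bounded martingale differences. Hence, almost surely,
$$z_u^j-\frac1j\sum_{i=1}^j\pi_u^i\to0.\tag{4}$$
Note also that every memory satisfies $h(a)\le1/(a+1)$.

### Proof of Theorem 1

We need four lemmas. Put $x^-=(I-A)b$ and $x^+=x^-+A\mathbf 1$. Both lie in $(0,1)^n$, and $x_u^-\le\pi_u^j\le x_u^+$ always.

**Lemma 1.** *(a) $\Psi_{h,\ell}(x)$ lies in $[x,1]$, and is concave and non-decreasing in $x$. It changes by at most $\epsilon$ when $\ell$ is multiplied by $1\pm\epsilon$, for $0<\epsilon<1$.*

*(b) $F$ has a unique fixed point. The iterates of $F$ from $x^+$ and from $x^-$ converge to it, the latter with error at most $(1-\delta)^i$ after $i$ steps.*

*Proof.* (a) Since KL is jointly convex, $\Psi_{h,\ell}(x)$ is jointly concave in $(x,\ell)$. It is non-decreasing in $\ell$, and the choice $q_a=x$ shows that it lies in $[x,1]$. It therefore tends to its supremum as $x\to1$, and by concavity it is non-decreasing in $x$. A non-negative concave function satisfies $\phi(\lambda y)\ge\lambda\phi(y)$ for $0<\lambda\le1$. Applying this in the variable $\ell$ gives the last claim.

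(b) The limits $\Psi_u$ are concave and non-decreasing, hence continuous on $(0,1)$. So $F$ is continuous and monotone, with values between $x^-$ and $x^+$. Its iterates from $x^+$ decrease to a fixed point. For any fixed point $x$ and $0<\lambda\le1$,
$$F(\lambda x)\ge\lambda x+(1-\lambda)x^-\ge\big(\lambda+(1-\lambda)\delta\big)x.$$
As $\delta x\le x^-\le x$, the $i$-th iterate from $x^-$ lies between $(1-(1-\delta)^{i+1})x$ and $x$. This gives both the rate and uniqueness. ∎

Let $\eta_a$ be independent Bernoulli variables of mean $x\in(0,1)$, and let $\sigma=\sum_a h(a)\eta_a$. Its *truncation at age $m$* is $\sigma_m=x+\sum_{a<m}h(a)(\eta_a-x)$. Since $\sum_{a\ge m}h(a)^2\le1/m$, Hoeffding's inequality gives
$$\Pr[|\sigma-\sigma_m|>\epsilon]\le2e^{-2\epsilon^2m}.\tag{5}$$

**Lemma 2.** *Fix $x,\epsilon\in(0,1)$. For all $\ell\ge\ell_0(x,\epsilon)$ and all memories $h$, with $m=\lceil\ell^{3/2}\rceil$,*
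$$\Pr[\sigma>\Psi_{h,\ell}(x)+\epsilon]\le e^{-(1+\epsilon)\ell},\qquad \Pr[\sigma_m\ge\Psi_{h,\ell}(x)-2\epsilon]\ge\tfrac12e^{-(1-\epsilon/2)\ell}.$$

*Proof.* Suppose that the event $E=\{\sigma>\Psi_{h,(1+\epsilon)\ell}(x)\}$ has probability above $e^{-(1+\epsilon)\ell}$, and put $q_a=\mathbf E[\eta_a\mid E]$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_a\mathrm{KL}(q_a\|x)\le\log(1/\Pr[E])\le(1+\epsilon)\ell.$$
Thus $\mathbf E[\sigma\mid E]\le\Psi_{h,(1+\epsilon)\ell}(x)$, which contradicts the definition of $E$. With Lemma 1(a), this proves the first bound.

For the second, take $(q_a)$ optimal for the budget $(1-\epsilon)\ell$, with $q_a=x$ outside the support of $h$. Raise $q_a$ to $1$ for $a<\sqrt\ell$, and reset it to $x$ for $a\ge m$. By Cauchy–Schwarz and Pinsker, the reset lowers $\sum_a h(a)q_a$ by at most $\sqrt{\ell/(2m)}$.

Let $Q$ be the product measure with these means and $P$ the original one. Under $Q$, the variable $\sigma_m$ has mean at least $\Psi_{h,\ell}(x)-\epsilon-o(1)$ and variance at most $\ell^{-1/2}$. The variable $\log(dQ/dP)$ has mean at most $(1-\epsilon)\ell+O(\sqrt\ell)$. Its variance is $O(m)=o(\ell^2)$, because $q(1-q)\log^2\frac{q(1-x)}{x(1-q)}$ is bounded in $q$.

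By Chebyshev's inequality, with $Q$-probability at least $1/2$ we have both $\sigma_m\ge\Psi_{h,\ell}(x)-2\epsilon$ and $dQ/dP\le e^{(1-\epsilon/2)\ell}$. The second bound follows. ∎

Definition 1 implies $t_{r+1}\sim t_r$, $D_{r+1}\sim D_r$ and $|I_{u,r}|\sim f_uD_r$. Call a set $Z$ of rounds *negligible* if $\sum_{r\in Z,\,r<R}D_r=o(t_R)$. "Almost all rounds" means all rounds outside a negligible set. Finite unions and bounded shifts of negligible sets are negligible, and their blocks form a set of indices of density zero.

For a user $u$ and $x\in(0,1)$, define the *reference sequence*
$$\eta^j=\mathbf 1\{U_u^j\le x\},\qquad \sigma^j=\sum_a h_u^j(a)\eta^{j-a}.$$
It does not depend on the schedule. Call a sequence *$\epsilon$-typical in round $r$* if:

- it is at most $\Psi_u(x)+\epsilon$ throughout $I_{u,r}$;
- it is at least $\Psi_u(x)-\epsilon$ somewhere in every run of $g_r$ consecutive indices of $I_{u,r}$.

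**Lemma 3.** *Almost surely, for every $\epsilon>0$, the sequence $(\sigma^j)$ is $\epsilon$-typical in almost all rounds.*

*Proof.* Fix $\epsilon\in(0,1)$. For $j\in I_{u,r}$ we have $\log D(j)\sim\ell_r$. By Lemma 1(a), $\Psi_{h_u^j,\ell_r}(x)\to\Psi_u(x)$ uniformly over the block.

Let $m=\lceil\ell_r^{3/2}\rceil$. A run of length $g_r$ contains $\lfloor g_r/m\rfloor$ indices whose truncations at age $m$ are independent. For large $r$, Lemma 2 shows that they all fall below $\Psi_u(x)-3\epsilon$ with probability at most $\exp(-D_r^{\epsilon/4})$. Combine this with (5) and the first bound of Lemma 2, and take a union bound over $O(D_r)$ runs and indices. We find that $(\sigma^j)$ is $4\epsilon$-typical in round $r$ except with probability $O(D_r^{-\epsilon})$.

Now let $T$ range over powers of two, and consider the rounds with $t_r\in[T,2T)$. Truncate at age $\lceil\log^2T\rceil$. By (5), except with probability $O(1/T)$, this changes no $\sigma^j$ in these rounds by more than $\epsilon$.

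Let $E_r$ be the event that the truncated sequence is not $5\epsilon$-typical in round $r$, and let $X=\sum_r D_r\mathbf 1_{E_r}$. Then $\mathbf EX=O(TD(T)^{-\epsilon})=o(T)$. Each $E_r$ is independent of every $E_{r'}$, except for a set of rounds with $\sum D_{r'}=O(D(T)+\log^2T)$. Therefore
$$\operatorname{Var}X\le\mathbf EX\cdot O(D(T)+\log^2T)=O(T^{2-\epsilon}).$$
By Chebyshev and Borel–Cantelli, almost surely $X=o(T)$ and the truncation errors are eventually at most $\epsilon$. So $(\sigma^j)$ is $6\epsilon$-typical in almost all rounds. Finally let $\epsilon$ range over the rationals. ∎

**Lemma 4.** *Let $Z$ be negligible. Call an index of $u$ bad if it belongs to the initial history or to a block $I_{u,r}$ with $r\in Z$. For every $\epsilon>0$ and almost all $r$, each memory $h_u^j$ with $j\in I_{u,r}$ gives the bad indices total weight at most $\epsilon$.*

*Proof.* It suffices to treat the violating rounds $r$ such that $r-1,r\notin Z$ and $|I_{u,r}|\le2|I_{u,r-1}|$. A non-increasing memory is a mixture of windows. So some interval $J$ ending in $I_{u,r}$ has more than an $\epsilon$ fraction of bad indices. This interval must contain $I_{u,r-1}$. Hence the interval $J\cup I_{u,r}$ has more than an $\epsilon/3$ fraction of bad indices.

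Collect these intervals for the violating $r<R$. A minimal subfamily with the same union covers no index more than twice. The size of the union is thus at most $6/\epsilon$ times the number of bad indices up to $f_ut_R$, which is $o(t_R)$. The union contains all the blocks in question. ∎

We now prove the theorem, on the almost sure event that Lemma 3 holds for all users and all rational $x$. Statements about $\underline x$ follow by exchanging $p^*$ with its complement.

**No schedule does better.** Let $y^0=x^+$ and $y^{i+1}=F(y^i)$. We claim that, for every $i$ and $\epsilon>0$, in almost all rounds $r$,
$$\pi_u^j\le y_u^i+\epsilon\quad\text{for all }u\text{ and }j\in I_{u,r}.\tag{6}$$
This is trivial for $i=0$. Assume it for $i$. For a user $v$, choose a rational $x\in(y_v^i,1)$ with $\Psi_v(x)\le\Psi_v(y_v^i)+\epsilon$. By hypothesis, $\xi_v^j\le\eta^j$ throughout almost all blocks. Lemmas 4 and 3 then give, throughout almost all blocks,
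$$s_v^j\le\sigma^j+\epsilon\le\Psi_v(y_v^i)+3\epsilon.$$

When $u$ makes a purchase with index in $I_{u,r}$, the lag condition forces $\nu_v=f_vt_r+O(D_r)$. So $\nu_v$ lies in a block at bounded distance from the $r$-th. By (1), $\pi_u^j\le y_u^{i+1}+3\epsilon$ throughout almost all blocks, which completes the induction. Since $y^i\to\overline x$, (4) and (6) give the first part of (i).

Suppose now that $\log D(t)\sim\log t$. Lemma 2 with $\ell=\log j$, Lemma 1(a) and Borel–Cantelli give $\limsup_j\sigma^j\le\Psi_v(x)$ almost surely. Any finite set of indices has vanishing weight, and under any schedule all $\nu_v$ tend to infinity. The same induction therefore works with "all large $j$" in place of "almost all blocks". This proves (i).

**The auction schedule attains the bound.** During round $r$ every count is $f_ut_r+O(D_r)$. Summing over the users gives $t=t_r+O(D_r)$, so the lag is $O(D)$.

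Now let $y^0=x^-$ and $y^{i+1}=F(y^i)$. We claim that, for every $i$ and $\epsilon>0$, we have $\pi_u^j\ge y_u^i-\epsilon$ throughout almost all blocks. Again this is trivial for $i=0$. Assume it for $i$, and choose a rational $x\in(0,y_v^i)$ with $\Psi_v(x)\ge\Psi_v(y_v^i)-\epsilon$. By Lemma 4, $s_v^j\ge\sigma^j-\epsilon$ throughout almost all blocks.

By Lemma 3, in almost all rounds each of the $L_r$ runs of indices reserved for the stages of $v$'s auction contains an index with
$$s_v^j\ge\theta:=\Psi_v(y_v^i)-3\epsilon.$$
We may assume $\theta>0$. The auction ends no later than the first stage whose threshold is at most $\theta$. Its final score is therefore at least $\theta-1/L_r$.

A purchase with index in $I_{u,r}$ is made in round $r$ or $r+1$. At that moment every $v\ne u$ rests at the end of its auction of round $r-1$, $r$ or $r+1$. As there are no self-loops, (1) gives $\pi_u^j\ge y_u^{i+1}-4\epsilon$ throughout almost all blocks. This completes the induction. Together with (4) and (i), it proves (ii).

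**Steering the users separately.** Write the target as $\lambda_u\overline x_u+(1-\lambda_u)\underline x_u$, with $\lambda_u\in[0,1]$. An *upward priming* in round $r$ consists of $L_r$ sweeps through the users. In each sweep, every user makes $g_r$ purchases and then holds an auction. A *downward priming* does the same for the complement of $p^*$. Let
$$B_u=|I_{u,r}|-2nL_r(L_r+1)g_r\sim|I_{u,r}|.$$

In every sufficiently late round, do the following for each $u$ in turn: prime upward, let $u$ buy a batch of $\lfloor\lambda_uB_u\rfloor$ items, prime downward, and let $u$ buy a batch of $\lfloor(1-\lambda_u)B_u\rfloor$ items. End every round by letting all users complete their blocks. The lag is $O(D)$.

Since $g_r/\sqrt{D_r}\to\infty$, the score during an auction eventually depends only on purchases of the current sweep. This replaces Lemma 4 in the preceding induction, which now runs over sweeps. It shows that, for every $i$ and $\epsilon$ and in almost all rounds, $\pi_v^j\ge y_v^i-\epsilon$ for every purchase made after the $i$-th sweep of an upward priming and before the next downward priming.

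Combining this with (6), in almost all rounds $\pi_u^j$ is within $\epsilon$ of $\overline x_u$ on the first batch. By symmetry it is within $\epsilon$ of $\underline x_u$ on the second. The other purchases have density zero, and (4) proves (iii). ∎

### Proof of Theorem 2

Implied constants depend only on $\alpha$ and $\beta$. Put $\hat\pi_u^j=\pi_u^j-x_u^\infty$ and $\hat s_u^j=s_u^j-x_u^\infty$. For large $j$,
$$\hat\pi_u^j=\alpha\sum_v w_{vu}\hat s_v^{\nu_v}\quad\text{with }|\nu_v-j|\le2D,\qquad \hat s_v^j=\frac1k\sum_{i=j-k+1}^j(e_v^i+\hat\pi_v^i).\tag{7}$$

**The size of the fluctuations.** Let
$$S(R)=\max_v\limsup_j\mathbf E\max_{|i-j|\le R}|\hat s_v^i|.$$
There are $O(1+R/k)$ intervals of length $2k$ such that each window ending within $R$ of $j$ lies inside one of them. On each interval, the maximal Azuma inequality bounds by $2e^{-y^2/4}$ the probability that a partial sum of the $e_v^i$ exceeds $y\sqrt k$ in absolute value. A union bound and (7) give
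$$S(R)\le O\Big(\sqrt{\log(2+R/k)/k}\Big)+\alpha S(R+k+2D).$$
Since $S\le1$ and $\alpha<1$, iteration yields
$$\limsup_j\mathbf E|\hat\pi_u^j|\le S(2D)=O\Big(\sqrt{\log(2+D/k)/k}\Big).\tag{8}$$

**The upper bound.** We claim that
$$\limsup_j\mathbf E\max_{|i-j|\le2D}|s_v^i-s_v^j|=O(\Gamma).$$
For $D\ge k$ this follows from (8) and the trivial bound $1$. For $D<k$, the quantity $k(s_v^i-s_v^j)$ is a difference of two sums of consecutive terms $e_v^l+\hat\pi_v^l$. Their indices lie within $2D$ of $j$ and of $j-k$, respectively. By Doob's inequality and (8), its expected maximum absolute value is eventually $O(\sqrt D+D/\sqrt k)=O(\sqrt D)$. In this range $\Gamma=\Theta(\sqrt D/k)$, so the claim holds.

Let $\mu=\max_u\limsup_j|\mathbf E\hat\pi_u^j|$. By (7), $|\mathbf E\hat s_v^j|\le\mu+o(1)$. Replacing $\nu_v$ by $j$ in (7) and using the claim gives $\mu\le\alpha(\mu+O(\Gamma))$. So $\mu=O(\Gamma)$, which proves (i).

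**A stopping rule.** Let $\epsilon\le1/2$ be a small constant, to be fixed later, on which the implied constants will not depend. Put $T=\lfloor D/2\rfloor$ and $d=\lfloor\epsilon T\rfloor$. Note that $d\ge\epsilon D/6$ whenever $d\ge1$.

In round $r$ the users take turns in a fixed order. Each buys until its count is $rT$, and then makes $\tau\le d$ further purchases. Any two counts differ by at most $T+d\le D$, so the schedule is admissible. In the following two cases we choose $\tau$ so that, for every $v$,
$$\liminf_r\mathbf E\big[s_v^{rT+\tau}-s_v^{rT}\big]\ge\rho,\qquad\text{where }\rho=\Omega(\sqrt\epsilon\,\Gamma).\tag{9}$$

*Case A: $d\ge1$ and $D\le k$.* Let $X$ be the sum of $e_v^i$ over the $d$ oldest indices of the window ending at $rT$. Take $\tau=d$ if $X<0$, and $\tau=0$ otherwise.

The probabilities $\pi_v^i$ are bounded away from $0$ and $1$, so $\mathbf EX^2=\Omega(d)$. Azuma's inequality gives $\mathbf EX^4=O(d^2)$. Since $\mathbf EX=0$, Hölder's inequality yields
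$$\mathbf E\max(-X,0)=\tfrac12\mathbf E|X|=\Omega(\sqrt d).$$
This is the contribution of the outgoing terms $e_v^i$ to $k\,\mathbf E[s_v^{rT+\tau}-s_v^{rT}]$. The incoming terms $e_v^i$ have conditional mean zero. By (8), the $2d$ terms $\hat\pi_v^i$ contribute $O(d/\sqrt k)=O(\sqrt{\epsilon d})$. For small $\epsilon$ the gain is $\Omega(\sqrt d/k)$, which gives (9).

*Case B: $d\ge2k$.* There are no self-loops. So, given the past, the purchases of one turn are independent with a common mean $\pi$. As $T-d\ge k$, the score $s_v^{rT}$ also has conditional mean $\pi$.

We use the standard binomial estimate: for some constant $c_1\in(0,1)$,
$$\Pr[\mathrm{Bin}(k,\pi)\ge k(\pi+\theta)]\ge c_1e^{-k\theta^2/c_1}\qquad(0\le\theta\le c_1).$$
It follows by applying Stirling's formula to the first $\lfloor\sqrt k\rfloor$ terms of the tail, and for bounded $k$ from the last term.

Let $m=\lfloor d/k\rfloor\ge2$ and $\theta=c_1\min\{1,\sqrt{(\log m)/k}\}$. The user buys up to $m$ batches of $k$ items, and stops after the first batch whose average is at least $\pi+\theta$. Each batch succeeds with probability at least $c_1/m$, so one of the first $m-1$ does with probability $\Omega(1)$. If none does, the last batch has mean $\pi$. The gain is thus $\Omega(\theta)$. This gives (9), because
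$$2\log m\ge\log(1+d/k)\ge(\epsilon/6)\log(1+D/k).$$

**From scores to market shares.** Call an index *fixed* if it lies in $((r-1)T+d,\,rT]$ for some $r$. Such a purchase is always made in round $r$. Let $\lambda$ be the minimum over $u$ of $\liminf\mathbf E\hat\pi_u^j$ along fixed indices, so that $|\lambda|\le\mu$.

In any window ending at $rT$, at most an $\epsilon$ fraction of the indices are not fixed. Hence $\liminf_r\mathbf E\hat s_v^{rT}\ge\lambda-2\epsilon\mu$. During $u$'s turn in round $r$, each $v\ne u$ rests at the end of its turn $r$ or $r-1$, as determined by the fixed order. By (7) and (9),
$$\lambda\ge\alpha(\lambda-2\epsilon\mu+\rho).$$
Since $\mu=O(\Gamma)$, it follows that
$$\liminf_j\mathbf Ez_u^j-x_u^\infty\ge\lambda-2\epsilon\mu\ge\big(\Omega(\sqrt\epsilon)-O(\epsilon)\big)\Gamma.$$
Fixing $\epsilon$ small enough proves (ii) in Cases A and B.

Finally, choose $D_0$ large. If $D\ge D_0$ and neither case applies, then $k<D\le12k/\epsilon$. So $k\ge\epsilon D_0/12$, and Case A applies with the smaller lag $k$ in place of $D$. This changes $\Gamma$ by a factor bounded in terms of $\epsilon$, which completes the proof. ∎
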